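\documentclass[onefignum,onetabnum]{siamart171218}
\usepackage{amsfonts,amssymb,mathrsfs}
\newsiamremark{remark}{Remark}
\newsiamremark{assumption}{Assumption}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\eps}{\varepsilon}
\headers{Talagrand's inequality for martingales and SAA with AMIS}{}

\title{Talagrand's inequality for martingales and sharp uniform exponential convergence of SAA with AMIS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove Talagrand's upper tail inequality for the supremum of a countable family of martingales. The variance term is that of a single member of the family. The center is the largest expected supremum over all adaptive rules that use the same admissible conditional laws. For increments bounded above, we obtain Bousquet's constants and an inequality with the exact conditional cumulants, both with the optimal coefficient of the center. For unbounded increments, we obtain a self-normalized Gaussian bound around twice the center.

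We apply these results to sample average approximation (SAA) with adaptive multiple importance sampling (AMIS), under a one-sided bound on the weighted integrand. If the worst-case mean of the uniform error tends to zero, then the worst-case exponent of uniform convergence equals, at its continuity points, that of a single decision under nonadaptive sampling. No calmness or entropy condition is needed. We also bound the lower deviations of the optimal value around its worst-case bias. For bounded variances and a mean uniform error of order $o(\sqrt{\ln\ln n/n})$, we derive an iterated logarithm bound for the optimal value.
\end{abstract}

\begin{keywords}
Talagrand's inequality, martingale difference sequence, uniform exponential convergence, adaptive multiple importance sampling, sample average approximation.
\end{keywords}

\begin{AMS}
90C15, 60E15, 60G42, 60F10
\end{AMS}

\section{Introduction}
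We study the stochastic program
\begin{equation}\label{true}
\vartheta:=\inf_{x\in\cX}\Big\{f(x):=\int F(x,\theta)\,\mathrm{d}\theta\Big\},
\end{equation}
where $F$ is typically a cost multiplied by a density, and both factors may depend on the decision $x$. Suppose that $\theta_i$ is drawn from a density $\psi_i$ chosen after $\theta_1,\dots,\theta_{i-1}$ have been observed. This leads to the approximate problem
\begin{equation}\label{saa}
\vartheta_n:=\inf_{x\in\cX}\Big\{f_n(x):=\frac1n\sum_{i=1}^n\frac{F(x,\theta_i)}{\psi_i(\theta_i)}\Big\}.
\end{equation}
Following \cite{FMSW,ZL}, we call \eqref{saa} sample average approximation (SAA) with adaptive multiple importance sampling (AMIS). Each sample keeps its own weight, unlike in the recycling scheme of \cite{CMMR}. Thus $n(f_n(x)-f(x))$ is a martingale for every $x$.

Exponential convergence of SAA has a long history, see \cite{DCB,HdM,Xu} and \cite[Chapter 5]{SDR}. For \eqref{saa}, Feng et al.\ \cite{FMSW} established uniform convergence, and Zhang and Li \cite{ZL} obtained an exponential rate. The latter authors bound the error at one point by a martingale inequality with a relative entropy exponent. They then pass to all of $\cX$ by compactness and a calmness condition. This passage costs a covering number and reduces the exponent. We ask what uniformity in $x$ really costs under adaptive sampling.

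For independent samples, the answer is Talagrand's inequality \cite{Tal}, whose constants were studied in \cite{Mas,Bou,KR}. Let $S_n(t)=\sum_{i\le n}X_i(t)$, where $t$ ranges over a countable set and the $X_i$ are independent and identically distributed (iid), centered, and bounded above by $b$. Put $R=E\sup_tS_n(t)$ and $\sigma^2=\sup_t\mathrm{Var}\,S_n(t)$. Bousquet \cite{Bou} proved that
\begin{equation}\label{bousquet}
\Prob\Big\{\sup_tS_n(t)>R+\sqrt{2(\sigma^2+2bR)u}+\frac{bu}{3}\Big\}\le e^{-u},\qquad u>0.
\end{equation}
The size of the index set enters only through the mean $R$. The remaining terms are those of one sum.

We are not aware of a general martingale counterpart. Chaining gives bounds in terms of entropy integrals \cite{vdG,BCDKL,GBGKZ}. The inequalities of Pinelis \cite{Pin} in smooth Banach spaces and of Reynaud-Bouret \cite{RB} for counting processes place the supremum over $t$ inside the sum of variances, which can increase that sum by a factor of the dimension. The closest work is that of Rakhlin, Sridharan and Tewari \cite{RST} and of Rakhlin and Sridharan \cite{RS}, who derive martingale tail bounds from worst-case expectations. For general classes, the bounds in \cite{RS} also have the supremum inside the sum. Their bounds with the variance of an individual function require growth conditions on sequential entropy.

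Our first goal is to supply this counterpart. Suppose that the sequence of conditional laws of the martingale differences $X_1,\dots,X_n$ lies in a given set $\cK$. Let $R$ now be the largest value of $E\sup_tS_n(t)$ over all adaptive rules that respect $\cK$. For independent variables, $\cK$ can be a single point, and $R$ is the usual mean. Our second goal is to determine the consequences for \eqref{saa}. The contributions are the following.

\textbf{(i)} We prove that, if $X_i(t)\le b$, then
\begin{equation}\label{intro}
\Prob\Big\{\exists t:\ S_n(t)\ge R+\sqrt{2(\sigma^2+2bR)u}+\frac{bu}{3},\ \ \langle S\rangle_n(t)\le\sigma^2\Big\}\le e^{-u},
\end{equation}
where $\langle S\rangle_n(t)$ is the predictable variance of the single martingale $S(t)$. More generally, Theorem \ref{main} treats four classical exponential supermartingales $M_n(t)$ with parameter $\lambda$. It shows that the bound $EM_n(t)\le1$ becomes
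\[
E\sup_tM_n(t)\le e^{\kappa\lambda R}
\]
with an explicit $\kappa$. Three of the cases need a one-sided bound on the increments. The fourth needs no bound and has $\kappa=2$. In the first two cases $\kappa$ is optimal. The martingale's own expected supremum cannot replace $R$.

\textbf{(ii)} For SAA with AMIS under a one-sided bound on the weighted integrand, we show that the pointwise exponent of \cite{ZL} holds uniformly in $x$, up to an explicit multiple of the worst-case mean uniform error (Theorem \ref{unif}). When this mean tends to zero, we identify the exact worst-case exponent at its continuity points (Theorem \ref{exact}). Our one-sided bound must be uniform in $x$, whereas the two-sided bound in \cite{ZL} may depend on $x$. For lower deviations of nonnegative integrands it holds however large the importance weights are.

\textbf{(iii)} Under the bound for lower deviations, we prove a Bernstein inequality for $\vartheta-\vartheta_n$ around its worst-case mean (Theorem \ref{value}). If also the variances are bounded and the mean uniform error is $o(\sqrt{\ln\ln n/n})$, we obtain an iterated logarithm bound with the variance that the sampler achieves near the optimum (Theorem \ref{lil}).

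The proof uses a value function, in the tradition of Burkholder \cite{Bur} and of online learning \cite{RS}, and a change of measure, as in Marton's method \cite{Mar}. The step that joins them is Lemma \ref{dilation}: a change of measure with density at most $\kappa$ is absorbed, after recentering, by dilating the increment by $\kappa$. The form of Theorem \ref{main} is that of the McMullen--Vitale inequality for Gaussian processes \cite{Vit}. For independent samples, exponentially compensated suprema appear in \cite{KR}, and sharper rate functions in \eqref{bousquet} were obtained in \cite{Rio,March}.

Section \ref{sec2} contains the setting and the known results that we use. Section \ref{sec3} proves the martingale inequalities. Sections \ref{sec4} and \ref{sec5} treat uniform exponential convergence and the optimal value, and Section \ref{sec6} concludes.

\section{Notation and Preliminaries}\label{sec2}
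\subsection{Basic Notation}
We write $z_+=\max\{z,0\}$, $z_-=(-z)_+$, and
\[
\varphi(z)=e^z-1-z,\qquad h(z)=(1+z)\ln(1+z)-z .
\]
The function $\varphi(z)/z^2$ is increasing on $\RR$, and $\varphi(z)\le z^2/(2(1-z/3))$ for $0\le z<3$. The relative entropy of two Bernoulli laws is
$\mathcal{H}(p|p')=p\ln\frac{p}{p'}+(1-p)\ln\frac{1-p}{1-p'}$.
Inequalities and scalar functions act on vectors coordinatewise. A scalar added to a vector is added to every coordinate. The scalar product is denoted by $\pi\cdot y$.

\subsection{Martingale Differences with Prescribed Conditional Laws}\label{sec2.2}
Let $T$ be a countable set and $\cA$ a standard Borel space. Let $(P_a)_{a\in\cA}$ be a Borel family of laws on $\RR^T$, under each of which every coordinate is centered and square integrable. Fix $n$ and a nonempty Borel set $\cK\subset\cA^n$.

\begin{definition}\label{adm}
A sequence $(a_i,X_i)_{i\le n}$ on a probability space with filtration $(\mathscr{F}_i)_{0\le i\le n}$ is \emph{admissible} if $a_i$ is $\mathscr{F}_{i-1}$-measurable, $X_i$ is $\mathscr{F}_i$-measurable with conditional law $P_{a_i}$ given $\mathscr{F}_{i-1}$, and $(a_1,\dots,a_n)\in\cK$ a.s. It is a \emph{feedback rule} if, moreover, each $a_i$ is a Borel function of $X_1,\dots,X_{i-1}$. For $s\in\RR^T$, put
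\[
R(s):=\sup_{\text{\rm feedback rules}}E\sup_{t\in T}\big\{s(t)+S_n(t)\big\},\qquad S_j:=\sum_{i=1}^jX_i .
\]
An expectation is read as $+\infty$ when the positive part is not integrable.
\end{definition}

Every conditionally square integrable martingale difference sequence in $\RR^T$ is admissible for a suitable choice. Indeed, let $\cA$ consist of the laws themselves, and let $\cK$ be any Borel set that a.s.\ contains the sequence of regular conditional laws. The set $\cK$ can express constraints along the whole path, such as a bound on the total conditional variance. Deterministic elements of $\cK$ show that $R(0)\ge0$.

With $E_{i-1}=E[\,\cdot\mid\mathscr{F}_{i-1}]$, we use three quadratic variations:
\begin{gather*}
\langle S\rangle_j=\sum_{i=1}^jE_{i-1}X_i^2,\qquad [S]_j=\sum_{i=1}^jX_i^2,\\
Q_j=\sum_{i=1}^j\big\{(X_i)_+^2+E_{i-1}(X_i)_-^2\big\}.
\end{gather*}
Each is a vector indexed by $t$, and all three have the same expectation.

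\subsection{Several Known Results}
The following lemma combines Lemmas 2 and 3 of Hoeffding \cite{Hoe}. Its first assertion is due to Bennett.

\begin{lemma}\label{hoeffding}
For $b,\lambda>0$ and $k\ge0$, let
$\Phi_\lambda(k)=\ln\frac{b^2e^{-\lambda k/b}+ke^{\lambda b}}{b^2+k}$.
If $Y\le b$ is centered with variance $k$, then $\ln Ee^{\lambda Y}\le\Phi_\lambda(k)$. Moreover, $\Phi_\lambda$ is concave on $[0,\infty)$.
\end{lemma}

Being concave and nonnegative on $[0,\infty)$, the function $\Phi_\lambda$ is also nondecreasing.

An extended real function $W$ on a standard Borel space is \emph{upper semianalytic} if all sets $\{W>c\}$ are analytic. Such functions are universally measurable. The next facts are Lemma 7.30 and Propositions 7.47, 7.48 and 7.50 of \cite{BS}.

\begin{proposition}\label{selection}
Upper semianalyticity is preserved by a Borel change of variables, by integration against a Borel kernel, and by taking the supremum over one variable. If $W(y,a)$ is upper semianalytic and $\eps>0$, then there is a universally measurable map $y\mapsto a(y)$ such that $W(y,a(y))\ge\sup_aW(y,a)-\eps$ wherever this supremum is finite.
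\end{proposition}

Finally, we recall two scalar limit theorems.

\begin{proposition}\label{scalar}
{\rm(i)} {\rm(Cram\'er, see \cite[Theorem 2.2.3]{DZ}.)} If $Y_1,Y_2,\dots$ are iid and centered, and $0<y<y'$, then
\[
\liminf_{j\to\infty}\frac1j\ln\Prob\{Y_1+\dots+Y_j>jy\}\ge-\sup_{\lambda\ge0}\big\{\lambda y'-\ln Ee^{\lambda Y_1}\big\}.
\]
{\rm(ii)} {\rm(See \cite{Fre}.)} If a real martingale $S$ has uniformly bounded increments, then $\limsup_nS_n/\sqrt{2\langle S\rangle_n\ln\ln\langle S\rangle_n}=1$ a.s.\ on $\{\langle S\rangle_n\to\infty\}$.
\end{proposition}

\section{Talagrand's Inequality for Martingale Difference Sequences}\label{sec3}
\subsection{One-Step Inequalities}
Fix a nonempty finite set $T_0\subset T$. Let $\cV$ be the class of convex, coordinatewise nondecreasing functions $V:\RR^{T_0}\to\RR$ such that $V(y+c)=V(y)+c$ for all scalars $c$. The maximum of the coordinates belongs to $\cV$. Every $V\in\cV$ is $1$-Lipschitz for the sup-norm, and its subgradients are probability vectors. If $V\in\cV$, $y_0\in\RR^{T_0}$ and $\mu>0$, then $y\mapsto\mu V(y_0+y/\mu)$ also belongs to $\cV$.

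In this subsection, $X$ is a centered, square integrable random vector in $\RR^{T_0}$.

\begin{lemma}\label{dilation}
Let $\kappa>1$, and let $\rho$ be a random variable with $0\le\rho\le\kappa$ and $E\rho=1$. Then, for every $V\in\cV$,
\[
E\big[\rho\,V(X-E[\rho X])\big]\le EV(\kappa X).
\]
\end{lemma}

\begin{proof}
The variable $\rho'=(\kappa-\rho)/(\kappa-1)$ is a probability density, and $E[\rho'X]=-E[\rho X]/(\kappa-1)$. Hence
\[
X-E[\rho X]=\frac1\kappa\,\kappa X+\Big(1-\frac1\kappa\Big)E[\rho'\kappa X].
\]
By convexity and Jensen's inequality,
\[
V(X-E[\rho X])\le\frac1\kappa V(\kappa X)+\Big(1-\frac1\kappa\Big)E[\rho'V(\kappa X)].
\]
Multiply by $\rho$, take expectations, and use $\rho/\kappa+(1-1/\kappa)\rho'=1$.
\end{proof}

For the unbounded case we need two auxiliary functions:
\[
\chi(z)=\begin{cases}z,&z\le0,\\ \ln(1+z),&z>0,\end{cases}
\qquad
q(z)=\begin{cases}\varphi(z),&z\le0,\\ 0,&z>0.\end{cases}
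\]
Both are $1$-Lipschitz. The function $\chi$ is concave and increasing, $q$ is convex and nonincreasing, and
\begin{equation}\label{chiq}
e^{\chi(z)}=1+z+q(z),\qquad \chi(z)\ge z-\tfrac12z_+^2,\qquad q(z)\le\tfrac12z_-^2 .
\end{equation}

\begin{lemma}\label{onestep}
Let $\beta>0$. The inequality
\begin{equation}\label{star}
\ln Ee^{V(\xi)}\le EV(\kappa X)\qquad\text{for all }V\in\cV
\end{equation}
holds in each of the following cases:\par
\noindent{\rm(i)} $X\le\beta$, $\ \xi=X-\ln Ee^{X}$, and $\kappa=e^\beta$;\par
\noindent{\rm(ii)} $X\le\beta$, $\ \xi=X-c\,EX^2$ with $c=\varphi(\beta)/\beta^2$, and $\kappa=1+2c\beta$;\par
\noindent{\rm(iii)} $X\ge-\beta>-1$, $\ \xi=\ln(1+X)$, and $\kappa=1/(1-\beta)$;\par
\noindent{\rm(iv)} $\xi=\chi(X)-Eq(X)$ and $\kappa=2$.
\end{lemma}

\begin{proof}
\textbf{Step 1: cases (i) and (ii).}
Here $\xi=X-\Lambda$ for a deterministic vector $\Lambda$. Put $Z=V(\xi)$. By monotonicity and then by Jensen's inequality,
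\begin{equation}\label{Zbound}
Z\le V(-\Lambda)+\beta\le EZ+\beta .
\end{equation}
It suffices to find a density $\rho\le\kappa$ and a number $\delta$ such that
\begin{equation}\label{pair}
\ln Ee^Z\le E[\rho Z]-\delta\qquad\text{and}\qquad E[\rho X]\le\Lambda+\delta .
\end{equation}
Indeed, the second inequality gives $Z-\delta=V(X-\Lambda-\delta)\le V(X-E[\rho X])$. The first inequality and Lemma \ref{dilation} then yield \eqref{star}.

In case (i), take $\rho=e^Z/Ee^Z$ and $\delta=E[\rho\ln\rho]$. By \eqref{Zbound}, $\rho\le e^{Z-EZ}\le e^\beta$. The first part of \eqref{pair} is an equality. The second follows from Jensen's inequality, since
\[
E[\rho X(t)]-\delta=E\big[\rho\ln(e^{X(t)}/\rho)\big]\le\ln Ee^{X(t)}.
\]

In case (ii), choose $z\in\RR$ such that $\rho:=(1+2c(Z-z))_+$ has mean one, which is possible by continuity. Then $1\ge1+2c(EZ-z)$, so $z\ge EZ$. By \eqref{Zbound}, $W:=Z-z\le\beta$, and therefore $\rho\le\kappa$. We claim that
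\begin{equation}\label{quad}
e^W-1\le\rho W-\frac{(\rho-1)^2}{4c}.
\end{equation}
If $W\ge-1/(2c)$, the right-hand side is $W+cW^2$, and \eqref{quad} follows from $\varphi(W)\le cW^2$. For smaller $W$, the right-hand side keeps its value at $-1/(2c)$, while the left-hand side is smaller than at that point. This proves the claim. With $\delta=E(\rho-1)^2/(4c)$, we get
\[
\ln Ee^Z\le z+E[e^W-1]\le E[\rho Z]-\delta .
\]
Moreover, $E[\rho X]=E[(\rho-1)X]\le c\,EX^2+\delta$. Thus \eqref{pair} holds.

\textbf{Step 2: preparation for cases (iii) and (iv).}
Subtracting a constant, we may assume $V(0)=0$. Fix a subgradient $\pi_0$ of $V$ at $0$, and put
\[
Y=\pi_0\cdot X,\qquad D(y)=V(\kappa y)-\kappa\,\pi_0\cdot y\ge0,\qquad d=ED(X)=EV(\kappa X).
\]
Fix an outcome, take a subgradient $\pi$ of $V$ at $\xi$, and let $\alpha=\pi\cdot\xi-V(\xi)$. Then $V(y)\ge\pi\cdot y-\alpha$ for all $y$. Evaluating at $0$ and at $\kappa y$, we obtain $\alpha\ge0$ and
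\begin{equation}\label{sub}
\pi\cdot y\le\pi_0\cdot y+\frac{D(y)+\alpha}{\kappa}\qquad\text{for all }y\in\RR^{T_0}.
\end{equation}
The final pointwise bounds below do not contain $\pi$ or $\alpha$, so these need not be chosen measurably.

\textbf{Step 3: case (iii).}
By concavity of the logarithm and \eqref{sub},
\[
e^{V(\xi)}\le e^{-\alpha}(1+\pi\cdot X)\le e^{-\alpha}\Big(1+Y+\frac\alpha\kappa\Big)+D(X).
\]
Since $1+Y\ge1/\kappa$, we have $1+Y+\alpha/\kappa\le(1+Y)(1+\alpha)\le(1+Y)e^\alpha$. Hence $e^{V(\xi)}\le1+Y+D(X)$, and $Ee^{V(\xi)}\le1+d\le e^d$.

\textbf{Step 4: case (iv).}
The properties of $\chi$ and \eqref{sub} give
\[
\pi\cdot\chi(X)\le\chi(\pi\cdot X)\le\chi\big(Y+\tfrac12D(X)\big)+\tfrac12\alpha .
\]
Similarly, for every $y$,
\[
\pi\cdot q(y)\ge q(\pi\cdot y)\ge q(\pi_0\cdot y)-\tfrac12(D(y)+\alpha).
\]
Keep $\pi$ and $\alpha$ fixed, and integrate in $y$ against the law of $X$. This gives $\pi\cdot Eq(X)\ge Eq(Y)-\frac12(d+\alpha)$. When both bounds are inserted in $V(\xi)=\pi\cdot\xi-\alpha$, the terms in $\alpha$ cancel:
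\[
V(\xi)\le\chi\big(Y+\tfrac12D(X)\big)-Eq(Y)+\tfrac12d .
\]
By \eqref{chiq} and the monotonicity of $q$, we have $e^{\chi(Y+D(X)/2)}\le1+Y+\frac12D(X)+q(Y)$. Therefore
\[
Ee^{V(\xi)}\le\big(1+\tfrac12d+Eq(Y)\big)\,e^{d/2-Eq(Y)}\le e^d ,
\]
which is \eqref{star}.
\end{proof}

\subsection{The Value Function}
Let $\cK_i\subset\cA^i$ be the set of initial segments of length $i$ of elements of $\cK$. In particular, $\cK_0$ contains only the empty sequence. Vectors in $\RR^T$ are restricted to $T_0$ without change of notation. Define $V_n(\ba,y)=\max_{t\in T_0}y(t)$ if $\ba\in\cK$, and $V_n(\ba,y)=-\infty$ otherwise. For $0\le i<n$ and $\ba\in\cA^i$, define
\begin{equation}\label{bellman}
V_i(\ba,y)=\sup_{a\in\cA}\int V_{i+1}(\ba,a,y+z)\,P_a(\mathrm{d}z).
\end{equation}

\begin{lemma}\label{valuefn}
Suppose that $R(s)<\infty$. Then the functions $V_i$ are universally measurable. For $0\le i\le n$ and $\ba\in\cK_i$, we have $V_i(\ba,\cdot)\in\cV$ and $V_i(\ba,y)\ge\max_{t\in T_0}y(t)$. Moreover, $V_0(s)\le R(s)$.
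\end{lemma}

\begin{proof}
We use backward induction. We include in the hypothesis that $V_i$ is upper semianalytic and equals $-\infty$ for $\ba\notin\cK_i$. All this is clear for $i=n$. Suppose that it holds for all indices greater than $i$.

By Proposition \ref{selection}, $V_i$ is upper semianalytic. It equals $-\infty$ off $\cK_i$. For $\ba\in\cK_i$, the function $V_i(\ba,\cdot)$ is a supremum of members of $\cV$, each of which dominates the maximum by Jensen's inequality. Since these members are $1$-Lipschitz, their supremum belongs to $\cV$ if it is finite at one point. It remains to show that $V_i(\ba,s)\le R(s)$.

Fix $\eps>0$ and $a$ with $(\ba,a)\in\cK_{i+1}$. Consider the rule that first plays $(\ba,a)$. At each later step $j+1$, it plays an $\eps$-maximizer in the definition of $V_j(a_1,\dots,a_j,s+S_j)$. This value is finite, so the sequence stays in $\cK_{j+1}$. By Proposition \ref{selection}, the choices can be made universally measurable, and hence Borel after changes on null sets. We thus have a feedback rule. Conditioning backward from time $n$ gives
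\begin{align*}
R(s)&\ge EV_n(a_1,\dots,a_n,s+S_n)\ge EV_{i+1}(\ba,a,s+S_{i+1})-n\eps\\
&\ge\int V_{i+1}(\ba,a,s+z)\,P_a(\mathrm{d}z)-n\eps .
\end{align*}
The last step is Jensen's inequality, because $S_i$ is centered and independent of $X_{i+1}$ under this rule. Now let $\eps\to0$ and take the supremum over $a$.
\end{proof}

\subsection{Main Results}
For a fixed $t$, the four processes below are known supermartingales. They are Wald's martingale, Freedman's supermartingale \cite{Fre}, the product martingale, and a self-normalized supermartingale of Delyon \cite{Del}.

\begin{theorem}\label{main}
Let $(a_i,X_i)_{i\le n}$ be admissible, let $\lambda,b>0$, and let $R(s)<\infty$. Define $M_j$ and $\kappa$ in one of the following ways.\par
\noindent{\rm(i)} If $X_i\le b$ a.s.\ for all $i$,
\[
M_j=\exp\Big\{\lambda S_j-\sum_{i=1}^j\ln E_{i-1}e^{\lambda X_i}\Big\},\qquad\kappa=e^{\lambda b}.
\]
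{\rm(ii)} If $X_i\le b$ a.s.\ for all $i$,
\[
M_j=\exp\Big\{\lambda S_j-\frac{\varphi(\lambda b)}{b^2}\langle S\rangle_j\Big\},\qquad\kappa=1+\frac{2\varphi(\lambda b)}{\lambda b}.
\]
{\rm(iii)} If $X_i\ge-b$ a.s.\ for all $i$, and $\lambda b<1$,
\[
M_j=\prod_{i=1}^j(1+\lambda X_i),\qquad\kappa=\frac1{1-\lambda b}.
\]
{\rm(iv)} With no bound on the increments,
\[
M_j=\exp\Big\{\lambda S_j-\frac{\lambda^2}{2}Q_j\Big\},\qquad\kappa=2 .
\]
Then, for every stopping time $\tau\le n$,
\begin{equation}\label{master}
E\sup_{t\in T}e^{\kappa\lambda s(t)}M_\tau(t)\le e^{\kappa\lambda R(s)}.
\end{equation}
Consequently, for every $z\in\RR$,
\begin{equation}\label{ville}
\Prob\Big\{\max_{j\le n}\,\sup_{t\in T}e^{\kappa\lambda s(t)}M_j(t)\ge e^z\Big\}\le e^{\kappa\lambda R(s)-z}.
\end{equation}
\end{theorem}

\begin{proof}
By monotone convergence, it is enough to prove \eqref{master} with the supremum on the left restricted to a finite set $T_0$. We may assume that the filtration is complete.

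Apply the corresponding case of Lemma \ref{onestep} to the conditional law of $\lambda X_i$, with $\beta=\lambda b$, and call the resulting vector $\xi_i$. The constants $\kappa$ agree. In cases (i)--(iii), $M_j=\exp(\xi_1+\dots+\xi_j)$. In case (iv), $M_j\le\exp(\xi_1+\dots+\xi_j)$ by \eqref{chiq}. Put $\mu=\kappa\lambda$ and
\[
y_j=s+\frac1\mu\sum_{i=1}^j\xi_i,\qquad N_j=\exp\big\{\mu V_j(a_1,\dots,a_j,y_j)\big\}.
\]
By Lemma \ref{valuefn}, $N_j\ge\max_{t\in T_0}e^{\mu s(t)}M_j(t)$ and $N_0\le e^{\mu R(s)}$.

The variables $a_1,\dots,a_j$ and $y_{j-1}$ are $\mathscr{F}_{j-1}$-measurable. Hence, conditionally on $\mathscr{F}_{j-1}$,
\[
V(y):=\mu V_j(a_1,\dots,a_j,y_{j-1}+y/\mu)
\]
is a fixed member of $\cV$, and $N_j=e^{V(\xi_j)}$. From \eqref{star} and \eqref{bellman},
\[
\ln E_{j-1}N_j\le\mu\int V_j(a_1,\dots,a_j,y_{j-1}+z)\,P_{a_j}(\mathrm{d}z)\le\ln N_{j-1}.
\]
Thus $(N_j)$ is a nonnegative supermartingale, and optional stopping gives \eqref{master}. For \eqref{ville}, stop when the supremum first reaches $e^z$, or at time $n$ if it never does, and apply Markov's inequality.
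\end{proof}

\begin{corollary}\label{tails}
Let $(a_i,X_i)_{i\le n}$ be admissible and $R(0)\le R<\infty$. Let $\sigma,b,r,u>0$ and $v=\sigma^2+2bR$. In the events below, $j$ ranges over $1,\dots,n$ and $t$ over $T$.\par
\noindent{\rm(i)} If $X_i\le b$ a.s.\ for all $i$, then
\[
\Prob\big\{\exists j,t:\ S_j(t)\ge R+r,\ \langle S\rangle_j(t)\le\sigma^2\big\}\le\exp\Big\{-\frac{v}{b^2}\,h\Big(\frac{br}{v}\Big)\Big\}.
\]
For $r=\sqrt{2vu}+bu/3$, this probability is at most $e^{-u}$.\par
\noindent{\rm(ii)} If $X_i\ge-b$ a.s.\ for all $i$, then
\[
\Prob\big\{\exists j,t:\ S_j(t)\ge R+\sqrt{2vu}+bu,\ [S]_j(t)\le\sigma^2\big\}\le e^{-u}.
\]
{\rm(iii)} With no bound on the increments,
\[
\Prob\big\{\exists j,t:\ S_j(t)\ge2R+\sigma\sqrt{2u},\ Q_j(t)\le\sigma^2\big\}\le e^{-u}.
\]
\end{corollary}

\begin{proof}
We use \eqref{ville} with $s=0$. For $c>0$, the choice $\lambda=\gamma/(1+c\gamma)$ with $\gamma=\sqrt{2u/v}$ satisfies
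\begin{equation}\label{gamma}
-\lambda\big(\sqrt{2vu}+cu\big)+\frac{v\lambda^2}{2(1-c\lambda)}=-u .
\end{equation}

(i) Case (ii) of Theorem \ref{main} bounds the probability by $\exp\{-\lambda r+v\varphi(\lambda b)/b^2\}$. The choice $\lambda=b^{-1}\ln(1+br/v)$ gives the first assertion. The bound on $\varphi$ and \eqref{gamma} with $c=b/3$ give the second.

(ii) For $z\ge-\lambda b>-1$, we have $z-\ln(1+z)=\int_0^z\frac{y}{1+y}\,\mathrm{d}y\le\frac{z^2}{2(1-\lambda b)}$. Hence case (iii) of Theorem \ref{main} bounds the probability by
\[
\exp\Big\{\frac{\lambda R}{1-\lambda b}-\lambda\big(R+\sqrt{2vu}+bu\big)+\frac{\lambda^2\sigma^2}{2(1-\lambda b)}\Big\}.
\]
The exponent is the left-hand side of \eqref{gamma} with $c=b$.

(iii) Use case (iv) of Theorem \ref{main} with $\lambda=\sqrt{2u}/\sigma$.
\end{proof}

Part (i) contains \eqref{intro}. When $\cK$ is a single point, it gives \eqref{bousquet} without requiring identical distributions, compare \cite{KR}.

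\begin{remark}
Any bound in expectation that holds for all rules respecting $\cK$ can serve as $R$. We give two examples.

(a) Let $X_i(t)=t(Z_i)-E_{i-1}t(Z_i)$, where $T$ is a countable, uniformly bounded class of Borel functions and $(Z_i)$ is any adapted sequence in a standard Borel space. By \cite{RST}, we may take for $R$ twice the sequential Rademacher complexity of $T$. Corollary \ref{tails} then gives deviations governed by the variance of each individual function, with no entropy condition and no logarithmic factor.

(b) Consider a separable Banach space in which all martingale differences satisfy $E\|\sum_iX_i\|^2\le C^2\sum_iE\|X_i\|^2$. In a Hilbert space, $C=1$. Suppose that, a.s., $\|X_i\|\le b$, $\sum_iE_{i-1}\|X_i\|^2\le\Gamma^2$, and $\sum_iE_{i-1}t(X_i)^2\le\sigma^2$ for all linear functionals $t$ of norm one. Let $T$ be a countable norming set, and let $\cK$ express the constraint involving $\Gamma$. Then $R(0)\le C\Gamma$, and
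\[
\Prob\Big\{\max_{j\le n}\|S_j\|>C\Gamma+\sqrt{2(\sigma^2+2bC\Gamma)u}+\frac{bu}3\Big\}\le e^{-u}.
\]
In the bounds of \cite{Pin}, the coefficient of $\sqrt u$ is of order $\Gamma$.
\end{remark}

\subsection{Sharpness}
\begin{proposition}\label{sharp}
For any given $\lambda,b>0$, the constants $\kappa$ in cases {\rm(i)} and {\rm(ii)} of Theorem \ref{main} cannot be decreased, even for $s=0$ and iid increments.
\end{proposition}

\begin{proof}
By scaling, let $b=1$. Let $T$ consist of the finite unions of rational subintervals of $[0,1]$, and let $|t|$ denote length. Take independent variables $U_i$, uniform on $[0,1]$, and $\eta_i$, Bernoulli with mean $1/n$. For $0<\eps<1$, set
\[
X_i(t)=\eta_i\big(1-\eps+\eps\mathbf{1}_t(U_i)\big)-\frac{1-\eps+\eps|t|}{n},\qquad N=\sum_{i=1}^n\eta_i .
\]
Sets $t$ of arbitrarily small length cover the sample. Therefore $\sup_tS_n(t)=N-(1-\eps)$ and $R(0)=\eps$. As $|t|\to0$, the cumulants and the variance at $t$ tend to those at the empty set. Also $\ln Ee^{\lambda N}\to e^\lambda-1$ as $n\to\infty$. It follows that
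\[
\liminf_{n\to\infty}\ln E\sup_tM_n(t)\ge
\begin{cases}
e^\lambda-e^{\lambda(1-\eps)}&\text{in case (i)},\\
\lambda\eps+(2\eps-\eps^2)\varphi(\lambda)&\text{in case (ii)}.
\end{cases}
\]
Divide by $\lambda R(0)=\lambda\eps$ and let $\eps\to0$.
\end{proof}

\begin{remark}
Two smaller candidates for the center fail. Let $\epsilon_i$ be independent fair signs and $Z=\sup_tS_n(t)$. In both examples, $b=1$ and $\langle S\rangle_n\le n$.

(a) The mean $EZ$ of the given martingale fails. Take $T=\{-1,1\}^n$ and $X_i(t)=\eta t_i\epsilon_i$, where $\eta$ is an independent, $\mathscr{F}_0$-measurable Bernoulli variable with mean $1/n$. Then $EZ=1$, but $\Prob\{Z=n\}=1/n$ is not exponentially small.

(b) The largest mean over deterministic elements of $\cK$ also fails, by the threshold example familiar from online learning. Take $T=\mathbb{Q}\cap[0,1]$, $\cK=[0,1]^n$ and $X_i(t)=\epsilon_i(2\cdot\mathbf{1}_{\{t>a_i\}}-1)$. For deterministic $a_i$, sorting them and using Doob's inequality gives $EZ\le4\sqrt n$. Choosing the $a_i$ by bisection gives $Z=n$ surely.
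\end{remark}

\section{Uniform Exponential Convergence of SAA with AMIS}\label{sec4}
Let $(\psi_a)_{a\in\cA}$ be a jointly Borel family of probability densities on a Euclidean space. A \emph{sampler} chooses $a_i\in\cA$ measurably with respect to a past $\sigma$-field $\mathscr{G}_{i-1}$. It then draws a $\mathscr{G}_i$-measurable point $\theta_i$ with conditional density $\psi_i:=\psi_{a_i}$. Any given adaptive scheme has this form, since $\cA$ may be the set of its possible histories. The set $\cX$ is arbitrary, and each $F(x,\cdot)$ is Borel. From now on we make two assumptions, with the convention $0/0=0$.

\begin{assumption}\label{ass1}
There is a Borel function $G$ with $|F(x,\cdot)|\le G$ for all $x$, such that $m:=\int G\in(0,\infty)$ and $\int G^2/\psi_a<\infty$ for each $a\in\cA$.
\end{assumption}

\begin{assumption}\label{ass2}
There is a countable set $\cX_0\subset\cX$ such that every $F(x,\cdot)$ is the pointwise limit of a sequence $F(x_l,\cdot)$ with $x_l\in\cX_0$.
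\end{assumption}

Assumption \ref{ass1} asks for no uniformity in $a$. Assumption \ref{ass2} only ensures measurability. It holds if $\cX$ is a separable metric space and $F(\cdot,\theta)$ is continuous. Put
\begin{gather*}
\Upsilon_a(x,\theta)=\frac{F(x,\theta)}{\psi_a(\theta)}-f(x),\qquad\Upsilon_i(x)=\Upsilon_{a_i}(x,\theta_i),\\
H_n=f_n-f=\frac1n\sum_{i=1}^n\Upsilon_i,\qquad\sigma_n^2(x)=\frac1n\sum_{i=1}^nE[\Upsilon_i^2(x)\mid\mathscr{G}_{i-1}].
\end{gather*}
We say that the \emph{variances are bounded} if $\sup_{a,x}\int\Upsilon_a^2(x,\cdot)\psi_a<\infty$. The worst-case mean uniform errors are
\[
r_n^\pm=\sup_{\text{samplers}}E\sup_{x\in\cX}\big(\pm H_n(x)\big)\in[0,2m].
\]

The sequences $(a_i,\pm\Upsilon_i)$ are admissible with $T=\cX_0$ and $\cK=\cA^n$. Every feedback rule is realized by a sampler, so $R(0)\le nr_n^\pm$. By dominated convergence, the suprema in \eqref{ville} that we use are the same over $\cX_0$ and over $\cX$. Hence the bounds of Section \ref{sec3} hold with $x$ ranging over $\cX$, with outer probability where necessary.

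We consider the following conditions, where $b>0$.\par
\noindent$\boldsymbol{\rm(H^+)}$ $\Upsilon_a(x,\theta)\le b$ for all $a$, $x$ and $\theta$ with $\psi_a(\theta)>0$.\par
\noindent$\boldsymbol{\rm(H^-)}$ $\Upsilon_a(x,\theta)\ge-b$ for all $a$, $x$ and $\theta$ with $\psi_a(\theta)>0$.\par
\noindent The two theorems of this section are stated under $\boldsymbol{\rm(H^+)}$. Replacing $F$ by $-F$ gives the corresponding statements for $-H_n$ and $r_n^-$ under $\boldsymbol{\rm(H^-)}$.

\begin{remark}
If $F\ge0$, then $\boldsymbol{\rm(H^-)}$ holds with $b=m$ for arbitrary importance weights. In this case, Corollary \ref{tails}(i) controls $f-f_n$ uniformly through $\sigma_n^2(x)$, and Corollary \ref{tails}(ii) controls $f_n-f$ uniformly through $\frac1n\sum_i\Upsilon_i^2(x)$. For signed $F$, Corollary \ref{tails}(iii) applies with neither condition.
\end{remark}

We first bound $r_n^\pm$ by a quantity from classical SAA. Let $\zeta_1,\zeta_2,\dots$ be iid with density $G/m$, and put
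\[
e_j^\pm=E\sup_{x\in\cX}\pm\Big(\frac1j\sum_{l=1}^j\frac{mF(x,\zeta_l)}{G(\zeta_l)}-f(x)\Big),\qquad
\omega(B)=\sup_{a\in\cA}\int(G-B\psi_a)_+ .
\]
The proof uses a rejection sampling coupling, of the kind used for adaptive data in \cite{HRS,BP}.

\begin{proposition}\label{iid}
For $m\le B\le nm$ and $j=\lfloor nm/B\rfloor$,
\[
r_n^\pm\le2e_j^\pm+\sqrt{mB/n}+2\omega(B).
\]
\end{proposition}

\begin{proof}
It suffices to treat the sign $+$. Fix a sampler. Using independent auxiliary randomness, accept $\theta_i$ with probability $\min\{w_i/B,1\}$, where $w_i=G(\theta_i)/\psi_i(\theta_i)$. The accepted point has conditional subprobability density $\min\{G/B,\psi_i\}$. Since $m\le B$, the mass of the missing part $(G/B-\psi_i)_+$ does not exceed the probability of rejection. On rejection we can therefore draw, with a suitable probability, a substitute point that supplies exactly this part.

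At each step, the retained point now has subprobability density $G/B$, whatever the past. Hence the number $N$ of retained points is binomial with parameters $n$ and $m/B$. Given $N$, these points have the law of $\zeta_1,\dots,\zeta_N$.

Let $U_i(x)$ be the value of $BF(x,\cdot)/G$ at the point retained at step $i$, or zero if there is none. Define $U_i'$ in the same way, but without substitutes. Then
\[
E[U_i'(x)\mid\mathscr{G}_n]=\min\{w_i,B\}\,\frac{F(x,\theta_i)}{G(\theta_i)} .
\]
This differs from $F(x,\theta_i)/\psi_i(\theta_i)$ by at most $(w_i-B)_+$, whose mean is at most $\omega(B)$. A substitute is drawn with probability at most $\omega(B)/B$, so $E\sup_x|U_i(x)-U_i'(x)|\le\omega(B)$. By Jensen's inequality,
\[
E\sup_xnH_n(x)\le E\sup_x\sum_{i=1}^n\big(U_i(x)-f(x)\big)+2n\omega(B).
\]
The sum on the right has the law of
\[
\frac Bm\sum_{l=1}^N\Big(\frac{mF(x,\zeta_l)}{G(\zeta_l)}-f(x)\Big)+\Big(\frac{BN}{m}-n\Big)f(x),
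\]
with $N$ independent of the $\zeta_l$. Since $|f|\le m$, the second term contributes at most $B\sqrt{\mathrm{Var}\,N}\le\sqrt{nmB}$. By Jensen's inequality, $le_l^+$ is nondecreasing in $l$, and by exchangeability $e_l^+$ is nonincreasing. Thus $Ne_N^+\le(N+j)e_j^+$, and the first term contributes at most $(B/m)(EN+j)e_j^+\le2ne_j^+$.
\end{proof}

If $\sup_a\int G^2/\psi_a<\infty$, then $\omega(B)=O(1/B)$, and so $e_j^\pm\to0$ implies $r_n^\pm\to0$. By the classical uniform law of large numbers \cite[Chapter 7]{SDR}, this applies whenever $\cX$ is a compact metric space and $F(\cdot,\theta)$ is continuous. If $G\le B\psi_a$ for all $a$ and $e_j^\pm=O(j^{-1/2})$, then $r_n^\pm=O(n^{-1/2})$.

We now show that the pointwise exponent of \cite{ZL} is also a uniform exponent. The variance in the statement is the one that the sampler actually achieves.

\begin{theorem}\label{unif}
Suppose that Assumptions \ref{ass1}--\ref{ass2} and $\boldsymbol{\rm(H^+)}$ hold. Let $k>0$, $0<\eps<b$ and $\lambda=\frac{b}{b^2+k}\ln\frac{b(b\eps+k)}{k(b-\eps)}$. Then, for every sampler and every $n$,
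\begin{multline*}
\Prob\big\{\exists x\in\cX:\ H_n(x)\ge\eps,\ \sigma_n^2(x)\le k\big\}\\
\le\exp\Big\{-n\Big[\mathcal{H}\Big(\frac{b\eps+k}{b^2+k}\,\Big|\,\frac{k}{b^2+k}\Big)-\lambda e^{\lambda b}r_n^+\Big]\Big\}.
\end{multline*}
\end{theorem}

\begin{proof}
If $\sigma_n^2(x)\le k$, then Lemma \ref{hoeffding} and the monotonicity of $\Phi_\lambda$ give
\[
\sum_{i=1}^n\ln E[e^{\lambda\Upsilon_i(x)}\mid\mathscr{G}_{i-1}]\le n\Phi_\lambda(\sigma_n^2(x))\le n\Phi_\lambda(k).
\]
On the event in question, the process of Theorem \ref{main}(i) therefore satisfies $\sup_xM_n(x)\ge\exp\{n(\lambda\eps-\Phi_\lambda(k))\}$. For the stated $\lambda$, direct substitution shows that $\lambda\eps-\Phi_\lambda(k)$ equals the relative entropy in the statement. Now apply \eqref{ville}.
\end{proof}

Keeping the full cumulants gives the exact exponent. For a finite sequence $\ba=(a_1,\dots,a_l)$ in $\cA$, define
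\[
I(\eps;x,\ba)=\sup_{\lambda\ge0}\Big\{\lambda\eps-\frac1l\sum_{i=1}^l\ln\int e^{\lambda\Upsilon_{a_i}(x,\cdot)}\psi_{a_i}\Big\}.
\]
This is the Cram\'er exponent at the single decision $x$ for the nonadaptive sampler that cycles through $\ba$. Put
\[
I(\eps)=\inf_{x,\,l,\,\ba}I(\eps;x,\ba)\in[0,\infty],\qquad
p_n(\eps)=\sup_{\text{samplers}}\Prob\Big\{\sup_{x\in\cX}H_n(x)>\eps\Big\}.
\]
The function $I$ is nondecreasing, so it has at most countably many discontinuities.

\begin{theorem}\label{exact}
Suppose that Assumptions \ref{ass1}--\ref{ass2} and $\boldsymbol{\rm(H^+)}$ hold.\par
\noindent{\rm(i)} Let $0<\eps'<\eps$, $J>0$ and $\bar\lambda=J/(\eps-\eps')$. For every sampler and every $n$,
\begin{multline*}
\Prob\big\{\exists x\in\cX:\ H_n(x)\ge\eps,\ I(\eps';x,(a_1,\dots,a_n))>J\big\}\\
\le e\,(1+n\bar\lambda\eps)\exp\big\{-n\big[J-\bar\lambda e^{\bar\lambda b}r_n^+\big]\big\}.
\end{multline*}
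{\rm(ii)} If $r_n^+\to0$, then $\lim_{n}\frac1n\ln p_n(\eps)=-I(\eps)$ at every continuity point $\eps>0$ of $I$.\par
\noindent{\rm(iii)} If the variances are bounded, then $p_n(\eps)$ decays exponentially for every $\eps>0$ if and only if $r_n^+\to0$.
\end{theorem}

\begin{proof}
(i) Fix an outcome in the event and a corresponding $x$. Let
\[
L(\lambda)=\frac1n\sum_{i=1}^n\ln\int e^{\lambda\Upsilon_{a_i}(x,\cdot)}\psi_{a_i}.
\]
This function is convex and nondecreasing on $[0,\infty)$, with $L(0)=0$. There is $\lambda_0$ with $\lambda_0\eps'-L(\lambda_0)>J$. We claim that $\lambda_1=\min\{\lambda_0,\bar\lambda\}$ satisfies $\lambda_1\eps-L(\lambda_1)\ge J$. This is clear if $\lambda_1=\lambda_0$. Otherwise convexity gives $\bar\lambda\eps'-L(\bar\lambda)\ge0$, and we add $\bar\lambda(\eps-\eps')=J$.

Round $\lambda_1$ down to a multiple $\lambda$ of $1/(n\eps)$. Then $\lambda\eps-L(\lambda)\ge J-1/n$. For this $\lambda$, the process of Theorem \ref{main}(i) satisfies $M_n(x)\ge e^{nJ-1}$. There are at most $1+n\bar\lambda\eps$ such multiples in $[0,\bar\lambda]$. Summing \eqref{ville} over them proves (i); for $\lambda=0$, that bound is trivial.

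(ii) Apply (i) with $0<J<I(\eps')$, and let $J\uparrow I(\eps')$ and $\eps'\uparrow\eps$. This gives $\limsup_n\frac1n\ln p_n(\eps)\le-I(\eps)$, an inequality that is trivial if $I(\eps)=0$.

For the converse, fix $x$, $\ba=(a_1,\dots,a_l)$ and $\eps<\eps_1<\eps_2$, and cycle through $\ba$. The sums of $\Upsilon_i(x)$ over the $j=\lfloor n/l\rfloor$ complete cycles are iid. By Proposition \ref{scalar}(i), their total exceeds $jl\eps_1$ with probability at least $\exp\{-nI(\eps_2;x,\ba)-o(n)\}$. The fewer than $l$ remaining terms are centered and independent of the rest, so they are all nonnegative with probability bounded away from zero. Since $jl\eps_1\ge n\eps$ for large $n$,
\[
\liminf_{n\to\infty}\frac1n\ln p_n(\eps)\ge-I(\eps_2;x,\ba).
\]
Optimize over $x$ and $\ba$, and let $\eps_2\downarrow\eps$.

(iii) If $r_n^+\to0$, apply Theorem \ref{unif} with $k$ a bound on the variances, and note that $p_n(\eps)=0$ for $\eps\ge b$. Conversely, $H_n\le b$ implies $r_n^+\le\eps+b\,p_n(\eps)$ for every $\eps>0$.
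\end{proof}

\section{Concentration and Asymptotics of the Optimal Value}\label{sec5}
Let $\Delta(x)=f(x)-\vartheta$. If $x^*$ solves \eqref{true}, then $\vartheta_n-\vartheta\le H_n(x^*)$, so scalar inequalities control the upper deviations of $\vartheta_n$. The lower deviations involve all decisions. As in classical SAA \cite{MMW}, $\vartheta_n$ is biased downward. Its worst-case bias is
\[
\mathfrak{b}_n=\sup_{\text{samplers}}\big(\vartheta-E\vartheta_n\big)\in[0,r_n^-].
\]
The offset $s$ in Theorem \ref{main} allows us to center at $\mathfrak{b}_n$, even when $f_n$ does not converge uniformly.

\begin{theorem}\label{value}
Suppose that Assumptions \ref{ass1}--\ref{ass2} and $\boldsymbol{\rm(H^-)}$ hold. Let $k,u>0$. For every sampler and every $n$, with probability at least $1-e^{-u}$, all $x\in\cX$ with $\sigma_n^2(x)+2b\Delta(x)\le k$ satisfy
\begin{equation}\label{valuebound}
\vartheta-f_n(x)<\mathfrak{b}_n+\sqrt{\frac{2(k+2b\,\mathfrak{b}_n)u}{n}}+\frac{bu}{3n}.
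\end{equation}
On this event, the right-hand side bounds $\vartheta-\vartheta_n$ whenever \eqref{saa} has a solution $\hat x_n$ with $\sigma_n^2(\hat x_n)+2b\Delta(\hat x_n)\le k$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{main}(ii) with $X_i=-\Upsilon_i$ and $s=-n\Delta$. Then $s+S_n=n(\vartheta-f_n)$, so $R(s)\le n\mathfrak{b}_n$. Since $\kappa\lambda=\lambda+2\varphi(\lambda b)/b$,
\[
e^{\kappa\lambda s}M_n=\exp\Big\{\lambda n(\vartheta-f_n)-\frac{\varphi(\lambda b)}{b^2}\,n\big(\sigma_n^2+2b\Delta\big)\Big\}.
\]
Put $v=n(k+2b\,\mathfrak{b}_n)$ and $r=\sqrt{2vu}+bu/3$. By \eqref{ville}, the probability that \eqref{valuebound} fails at some $x$ under consideration is at most $\exp\{-\lambda r+v\varphi(\lambda b)/b^2\}$. As in Corollary \ref{tails}(i), a suitable $\lambda$ makes this at most $e^{-u}$.
\end{proof}

The same offset gives fast rates for the solutions. We measure local complexity by an offset supremum, as Liang, Rakhlin and Sridharan \cite{LRS} do for iid data.

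\begin{corollary}\label{fast}
Suppose that Assumptions \ref{ass1}--\ref{ass2} hold and that $x^*$ solves \eqref{true}. Assume that, for all $a$ and $x$, the variable $\Upsilon_a(x^*,\cdot)-\Upsilon_a(x,\cdot)$ is at most $b$ and has variance at most $b\Delta(x)$ under $\psi_a$. Put
\[
\varrho_n=\sup_{\text{\rm samplers}}E\sup_{x\in\cX}\big\{H_n(x^*)-H_n(x)-\tfrac14\Delta(x)\big\}.
\]
Then, for every sampler and $u>0$, with probability at least $1-e^{-u}$, all $x$ with $f_n(x)\le f_n(x^*)$ satisfy $\Delta(x)\le6\varrho_n+7bu/n$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{main}(ii) with $X_i(x)=\Upsilon_i(x^*)-\Upsilon_i(x)$, $s=-n\Delta/4$ and $\lambda=1/(2b)$. Then $R(s)\le n\varrho_n$ and $\varrho_n\ge0$. Since $\varphi(1/2)<0.15$, we have $\kappa<1.6$ and $\varphi(\lambda b)\langle S\rangle_n/b^2\le0.3\lambda n\Delta$. If $f_n(x)\le f_n(x^*)$, then $S_n(x)\ge n\Delta(x)$, and hence $e^{\kappa\lambda s(x)}M_n(x)\ge e^{0.3\lambda n\Delta(x)}$. By \eqref{ville}, with probability at least $1-e^{-u}$, all such $x$ satisfy $0.3\lambda n\Delta(x)\le1.6\lambda n\varrho_n+u$.
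\end{proof}

We finish with the almost sure behavior of the optimal value. Put $\ell_n=\sqrt{2\ln\ln n/n}$, and define the possibly random limiting variance near the optimum by
\[
\sigma_*^2=\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{x:\,\Delta(x)\le\delta}\sigma_n^2(x).
\]
The densities $\psi_i$ are not required to converge.

\begin{theorem}\label{lil}
Suppose that Assumptions \ref{ass1}--\ref{ass2} and $\boldsymbol{\rm(H^-)}$ hold, that the variances are bounded, and that $r_n^-=o(\ell_n)$. Then, for every sampler,
\begin{equation}\label{lilbound}
\limsup_{n\to\infty}\frac{\vartheta-\vartheta_n}{\ell_n}\le\sigma_*\qquad\text{a.s.}
\end{equation}
If, in addition, $x^*$ solves \eqref{true} and $\Upsilon_a(x^*,\cdot)$ is bounded uniformly in $a$, then equality holds a.s.\ on the event $\{\sigma_n^2(x^*)\to\sigma_*^2>0\}$.
\end{theorem}

\begin{proof}
Fix $k>0$ and $\gamma>1$. For large $j$, let $n_j=\lceil\gamma^j\rceil$ and $u_j=\gamma\ln\ln n_j$, so that $\sum_je^{-u_j}<\infty$. Apply Corollary \ref{tails}(i) to $X_i=-\Upsilon_i$ with horizon $n_j$, $R=n_jr_{n_j}^-$, $\sigma^2=kn_j$ and $u=u_j$. The resulting threshold $R+r$ equals $(\sqrt{\gamma k}+o(1))n_j\ell_{n_j}$.

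For $n_{j-1}<n\le n_j$, we have $n_j\ell_{n_j}\le(\sqrt\gamma+o(1))n\ell_n$, and $\sigma_n^2(x)\le k$ implies $\langle S\rangle_n(x)\le kn_j$. We apply the Borel--Cantelli lemma and let $\gamma\downarrow1$ along a sequence. This shows that a.s., for all rational $k>0$,
\begin{equation}\label{blocks}
\limsup_{n\to\infty}\ \ell_n^{-1}\sup\big\{-H_n(x):\ \sigma_n^2(x)\le k\big\}\le\sqrt k .
\end{equation}

Fix such an outcome and a rational $k>\sigma_*^2$. There is $\delta>0$ such that, for large $n$, $\sigma_n^2\le k$ on $\{\Delta\le\delta\}$. On this set, $\vartheta-f_n=-H_n-\Delta\le-H_n$. Next, \eqref{blocks} with a bound on all the variances in place of $k$ shows that $\sup_x(-H_n(x))<\delta$ for large $n$. Then $\vartheta-f_n<0$ on $\{\Delta>\delta\}$. Hence the left-hand side of \eqref{lilbound} is at most $\sqrt k$, and \eqref{lilbound} follows.

Finally, $\vartheta-\vartheta_n\ge-H_n(x^*)$. On the stated event, Proposition \ref{scalar}(ii) gives $\limsup_n(-H_n(x^*))/\ell_n=\sigma_*$ a.s.
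\end{proof}

\section{Conclusion}\label{sec6}
Talagrand's upper tail inequality extends to martingales with Bousquet's constants, once the expected supremum is replaced by its largest value over adaptive rules. The same argument gives versions with exact cumulants, with realized quadratic variation, and with unbounded increments. For SAA with AMIS under a one-sided bound, the loss in the exponent caused by uniformity in the decision is controlled by the mean uniform error. The leading term is determined by the densities that the sampler actually uses.

We have not treated the lower tail of the supremum, and we do not know the best constants in cases (iii) and (iv) of Theorem \ref{main}. The recycled weights of \cite{CMMR} destroy the martingale structure and are not covered by these results.

\begin{thebibliography}{99}

\bibitem{BS} D.~P. Bertsekas and S.~E. Shreve, \emph{Stochastic Optimal Control: The Discrete Time Case}, Academic Press, New York, 1978.

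\bibitem{BCDKL} A. Bibaut, A. Chambaz, M. Dimakopoulou, N. Kallus, and M. van der Laan, \emph{Risk minimization from adaptively collected data: Guarantees for supervised and policy learning}, arXiv:2106.01723, 2021.

\bibitem{BP} A. Block and Y. Polyanskiy, \emph{The sample complexity of approximate rejection sampling with applications to smoothed online learning}, arXiv:2302.04658, 2023.

\bibitem{Bou} O. Bousquet, \emph{A Bennett concentration inequality and its application to suprema of empirical processes}, C. R. Math. Acad. Sci. Paris, 334 (2002), pp.~495--500.

\bibitem{Bur} D.~L. Burkholder, \emph{Boundary value problems and sharp inequalities for martingale transforms}, Ann. Probab., 12 (1984), pp.~647--702.

\bibitem{CMMR} J.-M. Cornuet, J.-M. Marin, A. Mira, and C.~P. Robert, \emph{Adaptive multiple importance sampling}, Scand. J. Stat., 39 (2012), pp.~798--812.

\bibitem{DCB} L. Dai, C.~H. Chen, and J.~R. Birge, \emph{Convergence properties of two-stage stochastic programming}, J. Optim. Theory Appl., 106 (2000), pp.~489--509.

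\bibitem{Del} B. Delyon, \emph{Exponential inequalities for sums of weakly dependent variables}, Electron. J. Probab., 14 (2009), pp.~752--779.

\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, New York, 1998.

\bibitem{FMSW} M.~B. Feng, A. Maggiar, J. Staum, and A. W\"achter, \emph{Uniform convergence of sample average approximation with adaptive multiple importance sampling}, in Proceedings of the Winter Simulation Conference, 2018.

\bibitem{Fre} D.~A. Freedman, \emph{On tail probabilities for martingales}, Ann. Probab., 3 (1975), pp.~100--118.

\bibitem{GBGKZ} S. Girard, A. Bibaut, A. Gretton, N. Kallus, and H. Zenati, \emph{Fast best-in-class regret for contextual bandits}, arXiv:2510.15483, 2025.

\bibitem{HRS} N. Haghtalab, T. Roughgarden, and A. Shetty, \emph{Smoothed analysis with adaptive adversaries}, arXiv:2102.08446, 2021.

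\bibitem{Hoe} W. Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc., 58 (1963), pp.~13--30.

\bibitem{HdM} T. Homem-de-Mello, \emph{On rates of convergence for stochastic optimization problems under non-independent and identically distributed sampling}, SIAM J. Optim., 19 (2008), pp.~524--551.

\bibitem{KR} T. Klein and E. Rio, \emph{Concentration around the mean for maxima of empirical processes}, Ann. Probab., 33 (2005), pp.~1060--1077.

\bibitem{LRS} T. Liang, A. Rakhlin, and K. Sridharan, \emph{Learning with square loss: Localization through offset Rademacher complexity}, in Proceedings of the Conference on Learning Theory, 2015.

\bibitem{MMW} W.-K. Mak, D.~P. Morton, and R.~K. Wood, \emph{Monte Carlo bounding techniques for determining solution quality in stochastic programs}, Oper. Res. Lett., 24 (1999), pp.~47--56.

\bibitem{March} A. Marchina, \emph{About the rate function in concentration inequalities for suprema of bounded empirical processes}, Stochastic Process. Appl., 129 (2019), pp.~3967--3980.

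\bibitem{Mar} K. Marton, \emph{Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration}, Ann. Probab., 24 (1996), pp.~857--866.

\bibitem{Mas} P. Massart, \emph{About the constants in Talagrand's concentration inequalities for empirical processes}, Ann. Probab., 28 (2000), pp.~863--884.

\bibitem{Pin} I. Pinelis, \emph{Optimum bounds for the distributions of martingales in Banach spaces}, Ann. Probab., 22 (1994), pp.~1679--1706.

\bibitem{RS} A. Rakhlin and K. Sridharan, \emph{On equivalence of martingale tail bounds and deterministic regret inequalities}, arXiv:1510.03925, 2015.

\bibitem{RST} A. Rakhlin, K. Sridharan, and A. Tewari, \emph{Sequential complexities and uniform martingale laws of large numbers}, Probab. Theory Related Fields, 161 (2015), pp.~111--153.

\bibitem{RB} P. Reynaud-Bouret, \emph{Compensator and exponential inequalities for some suprema of counting processes}, Statist. Probab. Lett., 76 (2006), pp.~1514--1521.

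\bibitem{Rio} E. Rio, \emph{Sur la fonction de taux dans les in\'egalit\'es de Talagrand pour les processus empiriques}, C. R. Math. Acad. Sci. Paris, 350 (2012), pp.~303--305.

\bibitem{SDR} A. Shapiro, D. Dentcheva, and A. Ruszczy\'nski, \emph{Lectures on Stochastic Programming: Modeling and Theory}, 2nd ed., SIAM, Philadelphia, 2014.

\bibitem{Tal} M. Talagrand, \emph{New concentration inequalities in product spaces}, Invent. Math., 126 (1996), pp.~505--563.

\bibitem{vdG} S. van de Geer, \emph{Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes}, Ann. Statist., 23 (1995), pp.~1779--1801.

\bibitem{Vit} R.~A. Vitale, \emph{The Wills functional and Gaussian processes}, Ann. Probab., 24 (1996), pp.~2172--2178.

\bibitem{Xu} H. Xu, \emph{Uniform exponential convergence of sample average random functions under general sampling with applications in stochastic programming}, J. Math. Anal. Appl., 368 (2010), pp.~692--710.

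\bibitem{ZL} W. Zhang and Y. Li, \emph{Uniform exponential convergence of SAA with AMIS and asymptotics of its optimal value}, arXiv preprint, September 2024.

\end{thebibliography}
\end{document}
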